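\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Stability of monotone Wasserstein projection]{Kolmogorov and total variation stability of the monotone Wasserstein projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

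\keywords{Wasserstein projection, monotone density, Marshall's inequality, robustness, minimax rate}

\begin{abstract}
Matsuda and Wong proposed to estimate a non-increasing density by projecting the empirical distribution in the $p$-Wasserstein distance. A single outlier can move this estimator arbitrarily far in that distance. We ask whether it can also move much probability mass. We prove that the projection is Lipschitz in the Kolmogorov and total variation distances if and only if $p=2$. In particular, the quadratic projection extends continuously to distributions without moments. For every $p>1$, the projection stochastically dominates Grenander's estimator and satisfies Marshall's inequality with constant $3$; for $p=2$ the sharp constant is $2$. It follows that, uniformly in $p$, the estimated density attains the minimax $L^1$ rate, adapts to step densities, and is robust to adversarial contamination. For $p=2$ the same bounds hold around the population projection under arbitrary misspecification.
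\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the response of the Wasserstein projection onto monotone densities to perturbations of the data that are small in mass, but may be very large in displacement.

Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from a distribution $\mu^*$ on $(0,\infty)$, with empirical distribution $\mu_n$. Write $\cM$ for the set of distributions with a non-increasing density on $(0,\infty)$. The maximum likelihood estimator over $\cM$ is \emph{Grenander's estimator} \cite{G56}, obtained from the least concave majorant of the empirical distribution function. Matsuda and Wong \cite{MW26} introduced the \emph{Wasserstein projection estimator} $\proj^{(p)}\mu_n$, the element of $\cM$ nearest to $\mu_n$ in the Wasserstein distance $\cW_p$, $p>1$. They proved that its density is a step function, and that $\proj^{(2)}$ is a contraction for $\cW_2$. Their statistical results are stated in Wasserstein distance under moment assumptions, and they left the convergence of the density open.

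Grenander's estimator is stable in a different sense. Taking the least concave majorant is a contraction for the Kolmogorov distance $\dK$. In particular, it does not increase the distance to any element of $\cM$, which is \emph{Marshall's inequality} \cite{M70}; see also \cite[Lemma 2.3]{S25}. We ask:
\begin{quote}
\emph{Is the Wasserstein projection stable in the Kolmogorov and total variation distances?}
\end{quote}
One might expect a negative answer, since $\proj^{(2)}$ is a least squares fit to the quantile function, and one remote observation can dominate the objective. Our results are as follows.
\begin{itemize}
\item For every $p>1$ and $\nu\in\cM$, we have $\dK(\proj^{(p)}\mu,\nu)\le 3\dK(\mu,\nu)$. A similar bound holds on a scale of distances that ends at total variation (Theorem \ref{thm:marshall}). For $p=2$, the best constant for $\dK$ is $2$ (Theorem \ref{thm:sharp}).
\item For $p=2$, the projection is globally Lipschitz in all these distances (Theorem \ref{thm:lipschitz}). For $p\ne2$, it is Lipschitz in none of them (Theorem \ref{thm:not.lipschitz}).
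\item For every $p>1$, the estimated density satisfies an $L^1$ oracle inequality under adversarial contamination, and it is minimax rate optimal. For $p=2$, it converges in $L^1$ to the projection of $\mu^*$, whatever $\mu^*$ may be (Theorem \ref{thm:risk} and Corollary \ref{cor:minimax}).
\end{itemize}
As an illustration (Example \ref{eg:outlier}), start from $\Unif(0,1)$ and translate the top fraction $\lambda<2/3$ of its mass to the right by $L$. The $\cW_2$-distance moved by the quadratic projection is proportional to $L$. Yet its density remains exactly $1$ on $(0,1-3\lambda/2)$, however large $L$ is. The fit isolates the outliers by creating a new break point.

Marshall-type inequalities are known for convex density estimation \cite{DRW07} and, in a restricted form, for the log-concave maximum likelihood estimator \cite{KGS18}. From \cite{DRW07} we take the idea of arguing between consecutive break points. Stability of Wasserstein projections has mostly been studied in Wasserstein distances, as in \cite{AM20,JMP22}. An exception is the $L^1$-contraction principle of \cite{JKT22}. It concerns energies that depend pointwise on the density, and does not cover our projection, which is not an $L^1$-contraction. Closest to our proof of the Lipschitz property are \cite{LS15,WS12}, where sup-norm Lipschitz bounds for shape-constrained regression splines are obtained by bounding the linearized problem, in the tradition of \cite{C63}. Applied to quantile functions, such bounds concern $\cW_\infty$, which is again sensitive to outliers. We have to perturb the quantile function horizontally, so the break points move and monotonicity of the data becomes essential.

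The rates we obtain are those found by Birg\'e \cite{B87a,B89} for Grenander's estimator. Robust oracle inequalities of the same form are known for estimators designed for the $L^1$ loss \cite{BHM22,CDSS14,DL01}, and we borrow the use of unions of intervals from that literature. What is new here is that Wasserstein projection satisfies them without modification.

Section \ref{sec:prelim} introduces the distances and the optimality conditions. Section \ref{sec:marshall} is devoted to Marshall's inequality, and Section \ref{sec:lipschitz} to the Lipschitz property. Section \ref{sec:estimation} derives the statistical consequences, and Section \ref{sec:discussion} lists some remaining questions.

\section{Distances and Wasserstein projection}\label{sec:prelim}

\subsection{Between Kolmogorov and total variation}
Let $\cP$ be the set of Borel probability measures on $(0,\infty)$, and let $\cP_p$ consist of those with finite $p$-th moment. We write $F_\mu$ for the distribution function of $\mu$ on $[0,\infty)$ and $Q_\mu$ for its left-continuous quantile function, so that $Q_\mu(u)\le x$ if and only if $u\le F_\mu(x)$. Thus $\mu\in\cP$ belongs to $\cM$ if and only if $F_\mu$ is concave. No moment condition is imposed on $\cM$. We put $\dK(\mu,\nu):=\|F_\mu-F_\nu\|_\infty$. The total variation norm $\|\mu-\nu\|_1$ is normalized to be the $L^1$ distance between the densities when these exist.

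\begin{definition}[$k$-interval distance]
For a real function $g$ on a subset of $\bR$, in particular for a finite sequence, let
\[
V_k(g):=\sup\Big\{\sum_{j=1}^k|g(c_j')-g(c_j)| : c_1\le c_1'\le c_2\le\cdots\le c_k\le c_k'\Big\},
\]
and let $V_\infty(g):=\sup_kV_k(g)$ be its total variation. Define $d_k(\mu,\nu):=V_k(F_\mu-F_\nu)$.
\end{definition}

Each $V_k$ is a seminorm with $V_k(g)\le2k\|g\|_\infty$. We have
\begin{equation}\label{eqn:scale}
\dK\le d_k\le 2k\,\dK,\qquad d_k(\mu,\nu)\uparrow\|\mu-\nu\|_1\quad\text{as }k\to\infty.
\end{equation}

\begin{lemma}\label{lem:Vk}\
\begin{itemize}
\item[(i)] If $\pi$ is a non-decreasing map, then $V_k(g\circ\pi)\le V_k(g)$. If $\pi_1,\ldots,\pi_r$ are finitely supported probability measures, non-decreasing in the stochastic order, then $V_k\big((\int g\dd\pi_j)_{j}\big)\le V_k(g)$.
\item[(ii)] Every finite sequence $g$ can be written as $g_0+g_1$, where $\|g_0\|_\infty\le V_k(g)/k$ and $V_\infty(g_1)\le V_k(g)$.
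\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim is immediate. For the second, write $\int g\dd\pi_j=\int_0^1g(Q_{\pi_j}(u))\dd u$, where $Q_{\pi_j}(u)$ is non-decreasing in $j$, and use the convexity of $V_k$.

(ii) Start $g_1$ at the first value of $g$. Keep it constant until $g$ differs from it by more than $V_k(g)/k$, reset it to the current value of $g$, and continue. There are fewer than $k$ resets, since $k$ of them would have total size greater than $V_k(g)$. Their total size is therefore at most $V_k(g)$.
\end{proof}

\subsection{Optimality conditions}
Fix $p\in(1,\infty)$. Let $\cC_p\subset L^p(0,1)$ be the closed convex cone of convex non-decreasing functions vanishing at $0+$. Following \cite{MW26}, for $\mu\in\cP_p$ we let $\hat\mu=\proj^{(p)}\mu$ be the distribution whose quantile function is the point of $\cC_p$ nearest to $Q_\mu$ in $L^p$. We write $F,Q$ and $\hat F,\hat Q$ for the distribution and quantile functions of $\mu$ and $\hat\mu$, and put
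\[
\psi(r):=|r|^{p-1}\operatorname{sgn}r,\qquad R:=\hat Q-Q,\qquad \Phi(t):=\int_t^1(u-t)\psi(R(u))\dd u.
\]
The next lemma is a version of the structure theorem in \cite[Section 3]{MW26}, where the function $\Phi$ also appears, up to sign. We include a proof because we need the bound on $K$ and the signs in (iii).

\begin{lemma}\label{lem:structure}
For every $\mu\in\cP_p$ we have $\hat\mu\in\cM$. Suppose $\mu$ is supported on $N$ points. Then there are $0=t_0<\cdots<t_K=1$, with $K\le N+1$, and $0<s_1<\cdots<s_K$, such that $\hat Q$ equals an affine function $L_i$ of slope $s_i$ on $I_i:=(t_{i-1},t_i)$. Moreover:
\begin{itemize}
\item[(i)] $\Phi\ge0$, $\Phi(0)=0$, and $\Phi(t_i)=\Phi'(t_i)=0$ for $1\le i\le K$.
\item[(ii)] For every $i$, $\int_{I_i}u\psi(R)\dd u=0$ and $\int_{I_i}\psi(R)\dd u\le0$, with equality if $i\ge2$.
\item[(iii)] $R(t_i-)\ge0$ for $1\le i\le K$, and $R(t_i+)\ge0$ for $1\le i<K$. Hence the break points $x_i:=\hat Q(t_i)$, $0\le i\le K$, satisfy $\hat F(x_i)=t_i\le F(x_i)$.
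\end{itemize}
\end{lemma}

\begin{proof}
Write $\hat Q(u)=\int(u-t)_+\dd\kappa(t)$ for a measure $\kappa\ge0$ on $[0,1)$. Adding a small positive multiple of $(u-t)_+$ to $\hat Q$ shows that $\Phi\ge0$. In particular $\kappa\ne0$, because $Q>0$. Rescaling $\hat Q$ and applying Fubini's theorem gives $\int\Phi\dd\kappa=\int\hat Q\psi(R)\dd u=0$. So $\Phi$ vanishes on the support of $\kappa$.

The function $\Phi$ is $C^1$, with one-sided second derivatives $\psi(R(t\pm))$. At any zero $t\in(0,1)$ of $\Phi$, we thus have $\Phi'(t)=0$ and $R(t\pm)\ge0$, and so $\hat Q(t)\ge Q(t)>0$. Since $\hat Q$ vanishes at the smallest point of the support of $\kappa$, that point is $0$. Hence $\Phi(0)=0$, $\hat Q$ is strictly increasing, and $\hat\mu\in\cM$.

If $\mu$ is supported on $N$ points, then $[0,1]$ is a union of $N$ closed intervals, in the interior of each of which $Q$ is constant. On each of them $\Phi'$ is strictly convex. Two zeros of $\Phi$ lying in $(0,1)$ and in the same interval would give three zeros of $\Phi'$ there, by Rolle's theorem. So $\Phi$ has at most $N$ zeros in $(0,1)$, and $\hat Q$ has the stated form. This also proves (i) and (iii), where at $t_K=1$ we use $\Phi\ge0$ and $\Phi(1)=\Phi'(1)=0$. Finally, (ii) follows from $\Phi'(0)\ge0$ and the identities
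\[
\int_t^1\psi(R)\dd u=-\Phi'(t),\qquad\int_t^1u\psi(R)\dd u=\Phi(t)-t\Phi'(t).\qedhere
\]
\end{proof}

\begin{remark}[Reduction to finite support]\label{rmk:approx}
Metric projection onto a closed convex subset of $L^p$ is continuous, and $\hat F$ is continuous by Lemma \ref{lem:structure}. Therefore $\cW_p(\mu_j,\mu)\to0$ in $\cP_p$ implies $\dK(\hat\mu_j,\hat\mu)\to0$. Also, each $\mu\in\cP_p$ is a limit of finitely supported elements of $\cP$ in $\cW_p$ and $\dK$ simultaneously: almost every sequence of empirical distributions will do. By \eqref{eqn:scale}, it suffices to prove the stability inequalities below for finitely supported data.
\end{remark}

\begin{example}[Outliers]\label{eg:outlier}
Let $p=2$, $0<\lambda\le2/3$, $L>0$ and $Q(u)=u+L\mathbf 1_{\{u>1-\lambda\}}$. We claim that
\[
\hat Q(u)=u+\frac{8L}{9\lambda}\Big(u-1+\frac{3\lambda}2\Big)_+.
\]
The residual $R$ of this candidate vanishes outside $(1-3\lambda/2,1)$. If that interval is parametrized affinely by $v\in(0,1)$, the residual equals $L(4v/3-\mathbf 1_{\{v>1/3\}})$. This is orthogonal to affine functions, so $\int R\hat Q\dd u=0$. It has the sign pattern $+,-,+$. Subtracting from $G\in\cC_2$ its chord through the two sign changes, we get $\int RG\dd u\ge0$. This verifies the first-order condition for the projection.
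\end{example}

\section{Marshall's inequality}\label{sec:marshall}

We first compare the projection with an arbitrary element of the model on a single piece. The proof uses only that $\psi$ is odd and increasing, so the constants do not depend on $p$.

\begin{lemma}[Local comparison]\label{lem:local}
Let $p>1$, let $\mu\in\cP$ be finitely supported, and let $\nu\in\cM$. Put $\Delta:=F_\nu-F$ and $D:=F_\nu-\hat F$. Let $m_i$ and $M_i$ be the infimum and supremum of $\Delta$ on $[x_{i-1},x_i]$. Then
\[
m_i\le D\le 2M_i-m_i\quad\text{on }[x_{i-1},x_i].
\]
\end{lemma}

\begin{proof}
On this interval $D$ is concave, and $D\ge\Delta$ at both end points by Lemma \ref{lem:structure}(iii). This gives the lower bound.

For the upper bound, write $[a,b]:=[t_{i-1},t_i]$ and $\tilde Q:=L_i^{-1}\circ Q$, so that $R(u)=s_i(u-\tilde Q(u))$ on $(a,b)$. The function $E(v):=D(L_i(v))-M_i$ is continuous and concave on $[a,b]$, and $E\ge-(M_i-m_i)$. Since $F(L_i(v))\ge v+E(v)$, we have
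\begin{equation}\label{eqn:region}
u\le v+E(v)\quad\Longrightarrow\quad\tilde Q(u)\le v,\qquad u\in(0,1),\ v\in[a,b].
\end{equation}
Suppose the upper bound fails. Then there are $c\in(a,b)$ and $e>0$ with $E(c)>e>M_i-m_i$. The convex set $\{(u,v):v\in[a,b],\ u<v+E(v)\}$ contains the three points
\[
(a-e,a),\qquad(c+e,c),\qquad(b-e,b).
\]

On $(a,c)$, let $\Lambda$ be the affine function whose graph passes through the first two points. By \eqref{eqn:region} and the continuity of $E$, we have $\tilde Q<\Lambda$ there. On $(c,b)$, put $e':=\min\{e,(b-c)/2\}$. Let $\Lambda=c$ on $(c,c+e')$, let $\Lambda=b$ on $(b-e',b)$, and interpolate linearly in between. The middle interval is non-trivial only if $e'=e$, and then the graph of $\Lambda$ over it joins the last two points. So \eqref{eqn:region} gives $\tilde Q\le\Lambda$ on $(c,b-e')$. The same inequality holds on $(b-e',b)$, because $R(b-)\ge0$ and $\tilde Q$ is non-decreasing.

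On each of $(a,c)$ and $(c,b)$, the function $u-\Lambda(u)$ is odd about the midpoint. Hence
\[
\int_a^b\psi(R)\dd u>\int_a^b\psi\big(s_i(u-\Lambda(u))\big)\dd u=0,
\]
contradicting Lemma \ref{lem:structure}(ii).
\end{proof}

\begin{theorem}[Marshall's inequality]\label{thm:marshall}
Let $p>1$, $\mu\in\cP_p$ and $\hat\mu=\proj^{(p)}\mu$.
\begin{itemize}
\item[(i)] $F_{\hat\mu}$ lies below the least concave majorant of $F_\mu$. In particular, the Wasserstein projection estimator stochastically dominates Grenander's estimator.
\item[(ii)] For every $\nu\in\cM$ and $k\ge1$,
\[
\dK(\hat\mu,\nu)\le3\dK(\mu,\nu),\qquad d_k(\hat\mu,\nu)\le5d_k(\mu,\nu).
\]
In particular, $\|\hat\mu-\nu\|_1\le5\|\mu-\nu\|_1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark \ref{rmk:approx} and the $\dK$-continuity of the least concave majorant, we may assume that $\mu$ is finitely supported. Then $\hat F$ is affine between the break points, $\hat F\le F$ at the break points, and $\hat F=F=1$ on $[x_K,\infty)$. This proves (i). Together with Lemma \ref{lem:local}, it also gives the bound for $\dK$.

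For $d_k$, let $\pi(x):=x_{i-1}$ on $[x_{i-1},x_i)$ and $\pi(x):=x$ for $x\ge x_K$. Then
\[
D=\Delta\circ\pi+\sum_{i=1}^Kh_i,\qquad h_i:=\big(D-\Delta(x_{i-1})\big)\mathbf 1_{[x_{i-1},x_i)}.
\]
Let $\omega_i:=M_i-m_i$. By Lemma \ref{lem:local}, $h_i$ takes values in an interval of length $2\omega_i$ containing $0$. It is concave on $[x_{i-1},x_i)$ and non-negative at $x_{i-1}$. Hence $\|h_i\|_\infty\le2\omega_i$ and $V_\infty(h_i)\le4\omega_i$.

Take $2k$ points as in the definition of $V_k$, and suppose $n_i$ of them lie in $[x_{i-1},x_i)$. Then $h_i$ contributes at most $2\min\{n_i,2\}\omega_i$ to the sum. As $\sum_in_i\le2k$, these contributions add up to at most four times the sum of the $k$ largest $\omega_i$, and so to at most $4V_k(\Delta)$. Finally, $V_k(\Delta\circ\pi)\le V_k(\Delta)$ by Lemma \ref{lem:Vk}(i).
\end{proof}

Part (i) accounts for the observation in the examples of \cite{MW26} that the support of the projection contains that of Grenander's estimator. In the quadratic case we can determine the best constant in (ii) for $\dK$.

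\begin{theorem}[Sharp constant]\label{thm:sharp}
For all $\mu\in\cP_2$ and $\nu\in\cM$,
\[
\dK(\proj^{(2)}\mu,\nu)\le2\dK(\mu,\nu).
\]
The constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
For sharpness, take $\mu$ from Example \ref{eg:outlier} with $\lambda=2/3$, so that $\hat\mu=\Unif(0,1+4L/3)$. Let $\nu=\frac23\Unif(0,1)+\frac13\Unif(0,L^2)$. As $L\to\infty$, we have $\dK(\mu,\nu)\to1/3$ and $F_\nu(1)-\hat F(1)\to2/3$.

For the inequality, let $\mu$ be finitely supported and put $\epsilon:=\dK(\mu,\nu)>0$. Lemma \ref{lem:local} gives $\hat F\le F_\nu+\epsilon$. Extend $G:=Q_\nu$ to a left-continuous convex function on $\bR$, equal to $0$ on $(-\infty,0]$ and to $+\infty$ on $(1,\infty)$. With $\Gamma(u):=G(u+\epsilon)$, we have
\begin{equation}\label{eqn:tube}
\Gamma(u-2\epsilon)\le Q(u)\le\Gamma(u),\qquad u\in(0,1).
\end{equation}
The remaining bound $F_\nu\le\hat F+2\epsilon$ follows if we show that
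\begin{equation}\label{eqn:goal}
\hat Q(u_0)\le\Gamma(u_0+\epsilon)\quad\text{whenever }0<u_0<1-2\epsilon.
\end{equation}
By continuity we may assume $u_0\in I_i$ for some $i$. By Lemma \ref{lem:structure}(i),
\begin{equation}\label{eqn:moment}
\int_{u_0}^{t_i}(u-u_0)R\dd u=\Phi(u_0)\ge0.
\end{equation}
We will use the identity $\int_0^1(4-6v)q(v)\dd v=q(0)$, valid for affine $q$.

\medskip
\emph{Case 1.} $\int_{u_0}^{t_i}R\dd u>0$ and $i=1$. By \eqref{eqn:moment} and Lemma \ref{lem:structure}(ii), $\int_0^{u_0}uR\dd u<0$. Since $\hat Q$ is linear on $I_1$, and $G$ is convex with $G(0)=0$,
\[
\hat Q(u_0)\le3\int_0^1vQ(u_0v)\dd v\le3\int_0^1v\,\frac{u_0v+\epsilon}{u_0+2\epsilon}\,G(u_0+2\epsilon)\dd v\le G(u_0+2\epsilon).
\]

\medskip
\emph{Case 2.} $\int_{u_0}^{t_i}R\dd u>0$ and $i\ge2$. Now $R$ is orthogonal to affine functions on $I_i$, so $\int_{t_{i-1}}^{u_0}R\dd u<0$ and $\int_{t_{i-1}}^{u_0}(u_0-u)R\dd u\ge0$. With $\ell:=u_0-t_{i-1}$, it follows that
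\[
\hat Q(u_0)\le\int_0^1(4-6v)Q(u_0-\ell v)\dd v.
\]
Let $\Lambda$ be the affine function that agrees with $\Gamma$ at $u_0-2\ell/3$ and $u_0+\epsilon$, and let $\sigma\ge0$ be its slope. By \eqref{eqn:tube} and convexity, $Q\le\Lambda$ where $v<2/3$, and $Q\ge\Lambda-2\sigma\epsilon$ where $v>2/3$. As $\int_{2/3}^1|4-6v|\dd v=1/3$, we get
\[
\hat Q(u_0)\le\Lambda(u_0)+\tfrac23\sigma\epsilon\le\Lambda(u_0+\epsilon)=\Gamma(u_0+\epsilon).
\]

\medskip
\emph{Case 3.} $\int_{u_0}^{t_i}R\dd u\le0$. With $\ell:=t_i-u_0$, \eqref{eqn:moment} gives
\[
\hat Q(u_0)\le\int_0^1(4-6v)Q(u_0+\ell v)\dd v.
\]
Regard $Q$ and $\Gamma$ as functions of $v=(u-u_0)/\ell$, subtract $\Gamma(u_0+\epsilon)$ from both, and rename $\epsilon/\ell$ as $\epsilon$. Then \eqref{eqn:tube} still holds, $\Gamma(\epsilon)=0$, and we must show that $\int_0^1(4-6v)Q\dd v\le0$.

Let $y:=Q(2/3)$. As $Q$ is non-decreasing, the integral is at most $y$, so we may assume $y>0$. Let $w:=\sup\{v:\Gamma(v)\le y\}$. The function $\Gamma$ is continuous at $\epsilon$, and to the right of $\epsilon$ it is strictly increasing as long as it is finite. So \eqref{eqn:tube} yields
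\[
\epsilon<w\le2/3\le w+2\epsilon.
\]
Put $\sigma:=y/(w-\epsilon)$. By convexity, $\Gamma(v)\le\sigma(v-\epsilon)$ on $[\epsilon,w]$. The reverse inequality holds for $v>w$, since either $\Gamma(w)=y$ or $\Gamma=+\infty$ beyond $w$. Let $Q^*$ be the continuous function with $Q^*(0)=0$ which has slope $\sigma$ on $(\epsilon,w)\cup(w+2\epsilon,\infty)$ and slope $0$ elsewhere. By \eqref{eqn:tube} and the monotonicity of $Q$, we have $Q\le Q^*$ on $(0,2/3)$ and $Q\ge Q^*$ on $(2/3,1)$.

Let $P(v):=v(1-v)_+^2$. On $[0,1]$ we have $P'(v)=\int_v^1(4-6r)\dd r=3(v-\frac23)^2-\frac13$. Thus
\[
\int_0^1(4-6v)Q\dd v\le\int_0^1(4-6v)Q^*\dd v=\sigma\big(P(w)-P(\epsilon)-P(w+2\epsilon)\big).
\]
If $w+2\epsilon\le1$, the right side is non-positive because
\[
P(w)-P(w+2\epsilon)\le-\int_{2/3-\epsilon}^{2/3+\epsilon}\Big(3\big(v-\tfrac23\big)^2-\tfrac13\Big)\dd v=P(\epsilon)-\tfrac13\epsilon(1-3\epsilon)^2.
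\]
If $w+2\epsilon>1$, we use that $P$ is non-increasing on $[1/3,\infty)$. For $\epsilon\ge1/3$ this gives $P(w)\le P(\epsilon)$. For $\epsilon<1/3$ it gives $P(w)\le P(1-2\epsilon)=P(\epsilon)-\epsilon(1-3\epsilon)^2$. This proves \eqref{eqn:goal}.
\end{proof}

\section{Lipschitz continuity}\label{sec:lipschitz}

We now compare the projections of two arbitrary distributions. Neither of them need be close to the model, and the answer depends on $p$.

\subsection{The quadratic case}
We will differentiate the projection along a mixture path. The derivative solves the following linear system. In the application, $A_i$ and $B_i$ are the velocities of $\hat F$ at the two ends of the $i$-th piece, $\tau_i$ is the velocity of $t_i$, and $y_i,z_i$ are local averages of the velocity of $F$.

\begin{lemma}\label{lem:system}
Let $K\ge1$, and let $\alpha_i\ge0$, $\beta_i\in[0,2/3]$ and $\gamma_i\in[0,1)$ be given. For every sequence $g=(z_1,y_1,z_2,\ldots,y_K,z_{K+1})$, the system
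\begin{align}
A_i+2B_i&=3(1-\beta_i)y_i+3\beta_i\tau_i,&&1\le i\le K,\label{eqn:S1}\\
2A_i+B_i&=3(1+\alpha_i)z_i-3\alpha_i\tau_{i-1},&&2\le i\le K,\label{eqn:S2}\\
A_{i+1}&=(1-\gamma_i)\tau_i+\gamma_iB_i,&&1\le i\le K,\label{eqn:S3}
\end{align}
with $A_1=z_1$ and $A_{K+1}=z_{K+1}$, has a unique solution. The sequence $Tg:=(A_1,B_1,A_2,\ldots,B_K,A_{K+1})$ satisfies
\[
\|Tg\|_\infty\le11\|g\|_\infty,\qquad V_k(Tg)\le123V_k(g),\quad k\ge1.
\]
\end{lemma}

\begin{proof}
The system is linear. It is also preserved when the same constant is added to all data and unknowns.

\medskip
\emph{Step 1. Two local estimates.} We claim that every solution satisfies
\begin{align}
|B_i|&\le\max\{|A_{i+1}|,\delta\}+\tfrac12|A_i|+\tfrac12\delta&&\text{if }|y_i|\le\delta,\label{eqn:B}\\
|A_{i+1}|&\le\tfrac32\delta+\tfrac12\max\{|A_i|,|B_{i+1}|\}&&\text{if }i<K\text{ and }|y_i|,|z_{i+1}|\le\delta.\label{eqn:A}
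\end{align}
By symmetry it suffices to bound $B_i$ and $A_{i+1}$ from above. By \eqref{eqn:S3}, $A_{i+1}$ lies between $\tau_i$ and $B_i$.

If $\tau_i\ge B_i$, then $B_i\le A_{i+1}$. Otherwise $\tau_i\le A_{i+1}$, and \eqref{eqn:S1} with $\beta_i\le2/3$ gives $A_i+2B_i\le\delta+2\max\{|A_{i+1}|,\delta\}$. This proves \eqref{eqn:B}.

If $\tau_i\ge\delta$, then \eqref{eqn:S2} gives $2A_{i+1}+B_{i+1}\le3\delta$, however large $\alpha_{i+1}$ is. Otherwise \eqref{eqn:S1} gives $A_i+2B_i\le3\delta$, while $A_{i+1}\le\max\{\delta,B_i\}$. This proves \eqref{eqn:A}.

\medskip
\emph{Step 2. The uniform bound.} Let $\|g\|_\infty\le1$ and $a:=\max\{1,\max_i|A_i|\}$. By \eqref{eqn:B}, $|B_i|\le(3a+1)/2$. By \eqref{eqn:A} and the boundary conditions, $a\le3/2+(3a+1)/4$. Hence
\begin{equation}\label{eqn:7.11}
|A_i|\le7,\qquad|B_i|\le11.
\end{equation}
By scaling, $g=0$ forces $A_i=B_i=0$, and then $\tau_i=0$ by \eqref{eqn:S3}. The system is square, so it is uniquely solvable.

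\medskip
\emph{Step 3. The response to a step.} Let $g=(0,\ldots,0,1,\ldots,1)$, with $z_j=0$ and $z_{j+1}=1$. Put $a_i:=|A_i-z_i|$ and $b_i:=|B_i-y_i|$. Applying \eqref{eqn:7.11} to $2g-1$, we get $a_i\le4$ and $b_i\le6$. Away from the step, we may subtract the local value of $g$ and use Step 1 with $\delta=0$. This gives
\[
b_i\le a_{i+1}+\tfrac12a_i,\qquad i\ne j,
\]
and $a_i\le\frac12\max\{a_{i-1},b_i\}$ for $2\le i\le K$ with $i\notin\{j,j+1\}$. For these $i$ it follows that
\[
a_i\le\max\{\tfrac12a_{i-1},\tfrac23a_{i+1}\}.
\]
Since $a_1=a_{K+1}=0$, induction from the two ends shows that $a_i\le\frac23a_{i+1}$ for $i<j$, and $a_i\le\frac12a_{i-1}$ for $i>j+1$. Summing geometric series,
\[
\sum_{i\le j}a_i\le12,\qquad\sum_{i>j}a_i\le8,\qquad\sum_{i<j}b_i\le16,\qquad\sum_{i>j}b_i\le8.
\]
With $b_j\le6$, the $\ell^1$ norm of $Tg-g$ is at most $50$. So $V_\infty(Tg)\le101$.

\medskip
\emph{Step 4. Interpolation.} Writing an arbitrary $g$ as a constant plus a combination of steps, we obtain $V_\infty(Tg)\le101V_\infty(g)$. With $g=g_0+g_1$ as in Lemma \ref{lem:Vk}(ii),
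\[
V_k(Tg)\le2k\|Tg_0\|_\infty+V_\infty(Tg_1)\le(22+101)V_k(g).\qedhere
\]
\end{proof}

\begin{theorem}[Lipschitz property]\label{thm:lipschitz}
The map $\proj^{(2)}$ has a unique $\dK$-continuous extension $\proj:\cP\to\cM$, and this extension fixes every element of $\cM$. For all $\mu,\nu\in\cP$ and $k\ge1$,
\[
\dK(\proj\mu,\proj\nu)\le11\dK(\mu,\nu),\qquad d_k(\proj\mu,\proj\nu)\le123\,d_k(\mu,\nu).
\]
In particular, $\|\proj\mu-\proj\nu\|_1\le123\|\mu-\nu\|_1$.
\end{theorem}

\begin{proof}
Finitely supported measures are $\dK$-dense in $\cP$, and $(\cM,\dK)$ is complete. So it suffices to prove the inequalities for finitely supported $\mu$ and $\nu$. The resulting extension agrees with $\proj^{(2)}$ on $\cP_2$ by Remark \ref{rmk:approx}, and it fixes $\cM$ by Theorem \ref{thm:marshall}.

Let $w_1<\cdots<w_N$ be the points of the two supports, and put $w_0:=0$. For $\theta\in[0,1]$, let $F_\theta$, $Q_\theta$ and $\hat F_\theta$ correspond to the data $(1-\theta)\mu+\theta\nu$. We suppress $\theta$ when possible, and a dot denotes $\partial/\partial\theta$. For $0<\theta<1$, the function $Q_\theta$ equals $w_j$ on $(u_{j-1},u_j)$, where $u_j:=F_\theta(w_j)$. Define $\eta$ on $\{u_0,\ldots,u_N\}$ by
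\[
\eta(u_j):=\dot u_j=F_\nu(w_j)-F_\mu(w_j).
\]
Then $\eta(0)=\eta(1)=0$, $\|\eta\|_\infty\le\dK(\mu,\nu)$ and $V_k(\eta)\le d_k(\mu,\nu)$. Fix a finite set $S\subset[0,\infty)$.

\medskip
\emph{Step 1. Differentiability.} By Lemma \ref{lem:structure}, $\hat Q$ is the unique minimizer of the $L^2$ distance to $Q_\theta$ among piecewise affine elements of $\cC_2$ with at most $N+1$ pieces. The squared distance is a semialgebraic function of $\theta$, the knots and the slopes. By the Tarski--Seidenberg theorem, $K$, $t_i$ and $s_i$ are semialgebraic functions of $\theta$. A semialgebraic function of one variable is $C^1$ and has locally constant sign outside a finite set; see \cite[Chapters 2, 3 and 7]{vdD98}.

Thus, outside a finite set of $\theta$, the number $K$ is locally constant, the $t_i$ and $s_i$ are $C^1$, and the signs (positive, negative or zero) of all $t_i-u_j$ and of all $x_i-x$, $x\in S$, are locally constant. Fix such a $\theta\in(0,1)$. For $1\le i\le K$, put
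\[
\xi_i:=-\dot L_i/s_i,\qquad A_i:=\xi_i(t_{i-1}),\qquad B_i:=\xi_i(t_i),\qquad\tau_i:=\dot t_i,
\]
and put $\tau_0:=0$ and $A_{K+1}:=0$. Note that $A_1=0$ and $\tau_K=0$. Let $x\in S$. If $x\in[x_{i-1},x_i)$, then $L_i(\hat F_\theta(x))=x$, and differentiating gives the first line of
\begin{equation}\label{eqn:velocity}
\partial_\theta\hat F_\theta(x)=\begin{cases}\xi_i(\hat F_\theta(x)),&\text{if }x\in[x_{i-1},x_i);\\ A_{K+1},&\text{if }x\ge x_K.\end{cases}
\end{equation}

\medskip
\emph{Step 2. The linear system.} Differentiating $L_i(t_i)=L_{i+1}(t_i)$ gives $s_i(\tau_i-B_i)=s_{i+1}(\tau_i-A_{i+1})$. This is \eqref{eqn:S3} for $i<K$, with $\gamma_i=s_i/s_{i+1}\in(0,1)$. For $i=K$ we take $\gamma_K=0$.

By Lemma \ref{lem:structure}(ii), $\int_{I_i}Rq\dd u=0$ for every affine $q$, provided that $q(0)=0$ when $i=1$. Differentiating in $\theta$ with $q$ fixed, we obtain
\begin{equation}\label{eqn:linearized}
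s_i\int_{I_i}\xi_iq\dd u=\int_{I_i}\eta q\dd Q+R(t_i-)q(t_i)\tau_i-R(t_{i-1}+)q(t_{i-1})\tau_{i-1},
\end{equation}
where $\mathrm dQ=\sum_{j=1}^{N-1}(w_{j+1}-w_j)\delta_{u_j}$ is a non-negative measure. This also holds when a knot coincides with some $u_j$, since $I_i$ is open and the coincidence persists for nearby $\theta$. On the other hand, for every polynomial $q$, integration by parts gives
\begin{equation}\label{eqn:parts}
s_i\int_{I_i}q\dd u=\int_{I_i}q\dd Q+R(t_i-)q(t_i)-R(t_{i-1}+)q(t_{i-1})-\int_{I_i}Rq'\dd u.
\end{equation}
Let $\ell_i:=t_i-t_{i-1}$ and $v:=(u-t_{i-1})/\ell_i$, and define
\[
\rho_i:=\frac{2\,\mathrm dQ|_{I_i}}{s_i\ell_i},\qquad\beta_i:=\frac{2R(t_i-)}{s_i\ell_i},\qquad\alpha_i:=\frac{2R(t_{i-1}+)}{s_i\ell_i}\quad(i\ge2\text{ for }\alpha_i).
\]
By Lemma \ref{lem:structure}(iii), $\alpha_i,\beta_i\ge0$. Taking $q=v^2$, $q=v$ and, for $i\ge2$, $q=1-v$ in \eqref{eqn:parts}, we get
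\begin{equation}\label{eqn:masses}
\int v^2\dd\rho_i=\tfrac23-\beta_i,\qquad\int v\dd\rho_i+r_i=1-\beta_i,\qquad\int(1-v)\dd\rho_i=1+\alpha_i.
\end{equation}
Here $r_i:=-2(s_i\ell_i^2)^{-1}\int_{I_i}R\dd u$ is non-negative, and it vanishes for $i\ge2$. The first identity shows that $\beta_i\le2/3$. The other two show that
\[
y_i:=\frac{\int\eta v\dd\rho_i+r_i\eta(0)}{1-\beta_i}\quad(1\le i\le K),\qquad z_i:=\frac{\int\eta(1-v)\dd\rho_i}{1+\alpha_i}\quad(2\le i\le K)
\]
are averages of $\eta$ with respect to probability measures; in these integrals $\eta$ is multiplied by $v$ and by $1-v$, respectively. With these definitions, \eqref{eqn:linearized} for $q=v$ is \eqref{eqn:S1}, and for $q=1-v$ it is \eqref{eqn:S2}. So Lemma \ref{lem:system} applies, with $z_1:=\eta(0)$ and $z_{K+1}:=\eta(1)$.

\medskip
\emph{Step 3. Integration along the path.} The probability measures defining the successive entries of $g=(z_1,y_1,\ldots,y_K,z_{K+1})$ are non-decreasing in the stochastic order. This is clear from one piece to the next, and within a piece it holds because $v/(1-v)$ is increasing. By Lemma \ref{lem:Vk}(i),
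\[
\|g\|_\infty\le\dK(\mu,\nu),\qquad V_k(g)\le d_k(\mu,\nu).
\]
Since $\xi_i=(1-v)A_i+vB_i$, the values \eqref{eqn:velocity} are in turn averages of $Tg$ with respect to measures that are stochastically non-decreasing in $x$. Hence, as a function on $S$,
\[
\|\partial_\theta\hat F_\theta\|_\infty\le11\dK(\mu,\nu),\qquad V_k(\partial_\theta\hat F_\theta)\le123\,d_k(\mu,\nu),
\]
for all but finitely many $\theta$. By Remark \ref{rmk:approx}, $\theta\mapsto\hat F_\theta(x)$ is continuous on $[0,1]$. Integrating over $\theta$ and taking the supremum over $S$ completes the proof.
\end{proof}

\subsection{Other exponents}
For $p\ne2$, the linearized problem carries the weight $|R|^{p-2}$. If this weight concentrates on a short interval, that interval determines the slope of a long piece. The next proof makes this precise.

\begin{theorem}\label{thm:not.lipschitz}
Let $p\in(1,\infty)$ with $p\ne2$. Then
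\[
\sup_{\mu\ne\nu}\frac{\dK(\proj^{(p)}\mu,\proj^{(p)}\nu)}{\|\mu-\nu\|_1}=\infty,
\]
where $\mu$ and $\nu$ range over distributions on $(0,1]$. By \eqref{eqn:scale}, $\proj^{(p)}$ is therefore not Lipschitz in $\dK$, in any $d_k$, or in total variation.
\end{theorem}

\begin{proof}
We begin with a sufficient condition for the projection to be uniform. Let $s>0$ and $R(u):=su-Q(u)$. Suppose that $\int_0^1u\psi(R)\dd u=0$, and that for some $b\in(0,1)$,
\begin{equation}\label{eqn:one.change}
R\le0\text{ on }(0,b),\qquad R\ge0\text{ on }(b,1).
\end{equation}
For $G\in\cC_p$ the ratio $G(u)/u$ is non-decreasing, so
\[
\int_0^1(G(u)-su)\psi(R)\dd u=\int_0^1\Big(\frac{G(u)}u-\frac{G(b)}b\Big)u\psi(R)\dd u\ge0.
\]
This is the first-order condition, and so the projection is $\Unif(0,s)$.

Fix $a\in(0,1/4)$. For small $h\ge0$, we will construct distributions $\nu_h$ on $(0,1]$ with $\|\nu_h-\nu_0\|_1=2h$, whose quantile functions $Q_h$ have the following properties. First, $su-Q_h(u)$ satisfies \eqref{eqn:one.change} for every $s\ge1$. Second, $H(s,h):=\int_0^1u\psi(su-Q_h(u))\dd u$ satisfies
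\begin{equation}\label{eqn:H}
H(1,0)=0,\qquad H(1+c_ph/a,h)<0\quad\text{for all small }h>0,
\end{equation}
where $c_p>0$ depends only on $p$. Since $H$ increases continuously to $\infty$ in $s$, it follows that $\proj^{(p)}\nu_h=\Unif(0,s_h)$, with $s_0=1$ and $s_h>1+c_ph/a$ for small $h>0$. The ratio in the theorem is then $(1-1/s_h)/(2h)$, whose lower limit as $h\downarrow0$ is at least $c_p/(2a)$. Letting $a\downarrow0$ gives the result.

\medskip
\emph{Case 1.} $p>2$. Let $c\in(0,1)$ solve $\int_0^1v\psi(v-c)\dd v=0$, and put $c':=(1+c)/2$. For $0\le h<(1-c')a$, let
\[
Q_h(u):=\begin{cases}ca,&\text{if }u\le a-h;\\ c'a,&\text{if }a-h<u\le a;\\ u,&\text{if }u>a.\end{cases}
\]
Thus $\nu_h$ arises from $\nu_0$ by moving mass $h$ from $ca$ to $c'a$. Condition \eqref{eqn:one.change} holds with $b=ca/s$, and $H(1,0)=0$. For fixed $\sigma>0$, the interval $(a,1)$ contributes $O(h^{p-1})=o(h)$ to $H(1+\sigma h,h)$. As $\psi$ is $C^1$, the limit of $H(1+\sigma h,h)/h$ as $h\downarrow0$ is
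\[
\sigma a^{p+1}(p-1)\int_0^1v^2|v-c|^{p-2}\dd v-a^p\big((1-c)^{p-1}-(1-c')^{p-1}\big).
\]
This is negative for $\sigma=c_p/a$ with $c_p$ small enough, which proves \eqref{eqn:H}.

\medskip
\emph{Case 2.} $1<p<2$. For $0\le h<a$ and $r\in[0,1-2a]$, let
\[
Q_h(u):=\max\{a,\ \min\{u+h,2a\},\ u-r\}.
\]
Then $\nu_h$ is Lebesgue measure on $(a,1-r)$ plus $(a-h)\delta_a+(r+h)\delta_{2a}$. The number $H(1,0)$ is negative for $r=0$, and it is positive for $r=1-2a$ because $a<1/4$. Fix $r\in(0,1-2a)$ with $H(1,0)=0$. Since $Q_h$ is $1$-Lipschitz, $su-Q_h(u)$ is non-decreasing for $s\ge1$, and \eqref{eqn:one.change} holds.

Take $s=1+h/(2a)$. Outside $(a,2a)$, the residual differs from $u-Q_0(u)$ by $O(h)$, and $u-Q_0(u)$ either has slope $1$ or equals the constant $r>0$. So this region contributes $O(h)$ to $H(s,h)-H(1,0)$. The interval $(2a-h,2a)$ contributes $O(h^p)$. On $(a,2a-h)$ the residual is $-h(1-u/(2a))$. Hence
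\[
H(s,h)=-h^{p-1}\int_a^{2a}u\Big(1-\frac u{2a}\Big)^{p-1}\dd u+O(h).
\]
As $p-1<1$, this proves \eqref{eqn:H} with $c_p=1/2$.
\end{proof}

\section{Monotone density estimation}\label{sec:estimation}

Let $X_1,\ldots,X_n$ be i.i.d.\ from an arbitrary $\mu^*\in\cP$. After seeing the sample, an adversary may replace up to $\epsilon n$ of the points by arbitrary positive numbers. Let $\tilde\mu_n$ be the resulting empirical distribution, and let $\hat\mu_n:=\proj^{(p)}\tilde\mu_n$. The setting of \cite{MW26} is $\epsilon=0$.

Let $\cM_k\subset\cM$ consist of the distributions whose density takes at most $k$ non-zero values, and put
\[
e_k(\mu):=\inf_{\nu\in\cM_k}\|\mu-\nu\|_1.
\]
Below, $C$ denotes a universal constant. In particular, it does not depend on $p$.

\begin{theorem}[Oracle inequalities]\label{thm:risk}\
\begin{itemize}
\item[(i)] For every $p>1$,
\[
\bE\|\hat\mu_n-\mu^*\|_1\le\inf_{k\ge1}\Big\{6e_k(\mu^*)+C\sqrt{k/n}\Big\}+10\epsilon.
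\]
If $\mu^*\in\cM$ and $t>0$, then $\dK(\hat\mu_n,\mu^*)\le3(t+\epsilon)$ with probability at least $1-2e^{-2nt^2}$.
\item[(ii)] Let $p=2$ and $\bar\mu:=\proj\mu^*$. Then
\[
\bE\|\hat\mu_n-\bar\mu\|_1\le\inf_{k\ge1}\Big\{2e_k(\bar\mu)+C\sqrt{k/n}\Big\}+246\epsilon.
\]
For $t>0$, $\dK(\hat\mu_n,\bar\mu)\le11(t+\epsilon)$ with probability at least $1-2e^{-2nt^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\dK(\tilde\mu_n,\mu_n)\le\epsilon$, and $\mathbb P(\dK(\mu_n,\mu^*)>t)\le2e^{-2nt^2}$ by \cite{M90}. So the bounds in $\dK$ follow from Theorems \ref{thm:marshall} and \ref{thm:lipschitz}.

The distance $d_k(\mu_n,\mu^*)$ is at most twice the largest value of $|\mu_n(A)-\mu^*(A)|$ over unions $A$ of at most $k$ intervals. These sets form a class of VC dimension $2k$. For a class of VC dimension $V$, the expected maximal deviation is at most $C\sqrt{V/n}$ \cite[Chapters 3 and 4]{DL01}. Since $\|\tilde\mu_n-\mu_n\|_1\le2\epsilon$, the random variable $Z_k:=d_{2k+1}(\tilde\mu_n,\mu^*)$ satisfies
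\[
\bE Z_k\le C\sqrt{k/n}+2\epsilon.
\]

Let $\nu\in\cM_k$. The function $F_{\hat\mu_n}-F_\nu$ is concave on each step of the density of $\nu$, and non-decreasing beyond its support. It therefore has at most $2k+1$ intervals of monotonicity, and $\|\hat\mu_n-\nu\|_1=d_{2k+1}(\hat\mu_n,\nu)$. Theorem \ref{thm:marshall} now gives
\[
\|\hat\mu_n-\mu^*\|_1\le5d_{2k+1}(\tilde\mu_n,\nu)+\|\nu-\mu^*\|_1\le5Z_k+6\|\nu-\mu^*\|_1.
\]
For $p=2$, Theorem \ref{thm:lipschitz} gives
\[
\|\hat\mu_n-\bar\mu\|_1\le d_{2k+1}(\hat\mu_n,\bar\mu)+2\|\nu-\bar\mu\|_1\le123Z_k+2\|\nu-\bar\mu\|_1.
\]
Take expectations and optimize over $\nu$ and $k$.
\end{proof}

Suppose $\epsilon=0$. Since $e_k\to0$ pointwise on $\cM$, the estimated density is $L^1$-consistent for every $\mu^*\in\cM$ and every $p>1$, even if $\cW_p(\mu_n,\mu^*)=\infty$. On $\cM_k$ its risk is at most $C\sqrt{k/n}$. For $p=2$, it converges in $L^1$ to the density of $\bar\mu$ for every $\mu^*\in\cP$.

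\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $\cM(B,L)$ be the set of elements of $\cM$ supported in $[0,L]$ with density at most $B$. If $\mu^*\in\cM(B,L)$, then for every $p>1$,
\[
\bE\|\hat\mu_n-\mu^*\|_1\le C\Big(\frac{\log(1+BL)}n\Big)^{1/3}+C\epsilon.
\]
For $p=2$, the same bound holds for $\bE\|\hat\mu_n-\bar\mu\|_1$ whenever $\bar\mu\in\cM(B,L)$.
\end{corollary}

\begin{proof}
We use the geometric histogram of \cite{B87b}. Put $S:=\log(1+BL)\ge\log2$ and $\delta:=e^{S/k}-1$. Divide $[0,L]$ into consecutive intervals $[c_{j-1},c_j]$ of lengths $\ell_j=\delta(1+\delta)^{j-1}/B$, $1\le j\le k$. Averaging a density $f$ from $\cM(B,L)$ over these intervals produces an element of $\cM_k$, with $L^1$ error at most
\[
\sum_{j=1}^k\ell_j\big(f(c_{j-1})-f(c_j)\big)\le\ell_1B+\delta\sum_{j<k}\ell_jf(c_j)\le2\delta.
\]
If $S\le n$, take $k=\lceil(nS^2)^{1/3}\rceil\ge S$, so that $\delta\le2S/k$, and apply Theorem \ref{thm:risk}. If $S>n$ the bound is trivial.
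\end{proof}

By \cite{B87a}, $(S/n)^{1/3}$ is the order of the minimax $L^1$ risk over $\cM(B,L)$, as soon as $S=\log(1+BL)$ and $n/S$ exceed absolute constants.

\begin{remark}[Efficiency of the distribution function]
Let $\epsilon=0$ and let $\nu_n$ be Grenander's estimator. Taking $\nu=\nu_n$ in Theorem \ref{thm:marshall} gives $\dK(\hat\mu_n,\mu_n)\le4\dK(\nu_n,\mu_n)$. Thus every Kiefer--Wolfowitz theorem \cite{KW76} for $\nu_n$ transfers to $\hat\mu_n$. In particular, whenever $\dK(\nu_n,\mu_n)=o_P(n^{-1/2})$, the process $\sqrt n(F_{\hat\mu_n}-F_{\mu^*})$ has the same Gaussian limit as the empirical process, for every $p>1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Under the monotonicity constraint, Wasserstein projection has the global $L^1$ guarantees of Grenander's estimator, up to constants, for every $p>1$. Only the quadratic projection also shares its Lipschitz continuity far from the model. The following points remain open.
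\begin{enumerate}
\item[1.] The only constant we have shown to be sharp is that of Theorem \ref{thm:sharp}. The best Lipschitz constant of $\proj^{(2)}$ in $\dK$ lies between $2$ and $11$. We also do not know the best Marshall constant for $p\ne2$.
\item[2.] Our bounds do not identify the pointwise limit distribution of the estimated density, and so do not allow a comparison with Grenander's estimator at the level of constants.
\item[3.] Robustness depends on the shape constraint. The quadratic log-concave projection preserves the mean \cite[Section 4]{MW26}, so it is not even continuous in $\dK$. It would be interesting to know which of the displacement convex families of \cite{ZM26}, such as the $s$-concave ones, satisfy an analogue of Theorem \ref{thm:lipschitz}.
\end{enumerate}

\end{document}
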